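\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Dynamic Observers for Undamped Nonlinear Flexible Structures:\\ A Spectral Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Undamped infinite-dimensional Hamiltonian systems with natural frequencies $\omega_j$, a nonlinear potential, and finitely many bounded outputs are considered. The motion to be observed stays in an energy ball of known, arbitrarily large radius.
It is proved that some choice of sensors and constant gains yields a convergent Luenberger observer for all potentials with given bounds on the second and third derivatives if and only if $\sum\omega_j^{-2}<\infty$ and the number of $\omega_j^2$ in unit intervals is bounded.
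Without these conditions, this class of potentials admits no convergent noise-stable estimation scheme of any kind.
The observer is explicit, converges from every initial estimate, and has a polynomial rate for initial errors in the domain of the generator.
A weighted version of the result is applied to a beam carrying a body on a nonlinear spring, to semilinear strings, and to hinged rectangular plates with a badly approximable squared aspect ratio.
\end{abstract}

\section{INTRODUCTION}

A controller of a vibrating structure receives only a few scalar signals, and the remaining infinitely many coordinates have to be reconstructed from the model.
The standard tool for this task is the observer of D.~Luenberger~\cite{L}, a copy of the plant driven by the output mismatch.
For undamped linear structures with natural frequencies $\omega_j$, such an observer is constructed by A.~Zuyev and J.~Kalosha in~\cite{ZK} under observability assumptions and the condition $\sum\omega_j^{-2}<\infty$.
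The polynomial decay of the error anticipated there is proved in~\cite{ZK2} for one output with polynomially bounded-below coefficients and uniformly separated frequencies. General resolvent criteria are given in~\cite{CPSST}.
In the linear theory, the summability condition is not needed for convergence~\cite{B}.

If the restoring forces are nonlinear, then the frequencies depend on the amplitudes and the modes excite each other. A bounded gain of finite rank damps the high modes arbitrarily weakly, so it is unclear whether finitely many sensors can overcome these effects.

Most results for nonlinear equations rely on dissipation in the plant.
Determining modes for the Navier--Stokes equations are introduced in~\cite{FP}, and the corresponding ``nudging'' observers are developed in~\cite{AOT}.
Damped nonlinear wave equations are treated by related methods in~\cite{KT}.
In~\cite{TV}, it is shown that finitely many Fourier modes do not determine the solutions of the conservative Korteweg--de~Vries and Euler equations, so that nudging with such data fails.
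Observers for one-dimensional semilinear wave and beam equations are designed in~\cite{F} with boundary measurements that are unbounded on the energy space, under restrictions on the Lipschitz constant.
A filter with moving sensors is proposed for parametric Hamiltonian equations in~\cite{MPV}, with error bounds in terms of a best approximation.
We are not aware of earlier convergent observers with finitely many bounded outputs for undamped nonlinear structures at large energy.

In the present work, we will determine exactly when such observers exist for natural classes of potentials, provided that the model is known and the observed motion stays in a given energy ball.
For potentials with bounded second and third derivatives, the criterion consists of the summability condition of~\cite{ZK} and a bound on the clusters of the numbers $\omega_j^2$.
No smallness of the nonlinearity, the motion, or the initial error is required. The number of sensors depends on the bounds for the potential and the motion. In contrast to the data used in~\cite{TV}, some of our sensors involve infinitely many modes.

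The mechanism is as follows. The relative energy of C.~Dafermos~\cite{D} (see~\cite{GGK} for its use with distributed measurements) can grow only at a rate controlled by the displacement error, which is much weaker than the energy norm. By means of Hilbert's inequality, we construct a Lyapunov functional in which finitely many sensors dissipate precisely this weak norm, with an arbitrarily large coefficient.

Section~\ref{sec_sys} introduces a scale of classes of potentials, and the observer is designed in Section~\ref{sec_design}.
Section~\ref{sec_compact} deals with the precompactness of the error trajectories.
Global convergence, robustness to noise, and the decay rate are established in Section~\ref{sec_stab} (Theorem~\ref{th_main}).
The converse statement (Theorem~\ref{th_iff}) is proved in Section~\ref{sec_nec}.
Section~\ref{sec_ex} is devoted to beams, strings, and plates. It also shows that, for the forced sine-Gordon equation with the Neumann condition, our linear error bound is attainable only in dimension one.

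\section{NONLINEAR HAMILTONIAN SYSTEM WITH OUTPUT}\label{sec_sys}

Let $\Omega={\rm diag}(\omega_1,\omega_2,\dots)$, where $1\le\omega_1\le\omega_2\le\dots$ and $\omega_j\to\infty$. The bound $\omega_1\ge1$ only fixes the unit of time.
We denote by $|\cdot|$ the norm in the real space $\ell^2$ and by $\ell^2_s$ the space with the norm $|q|_s=|\Omega^sq|$.
For $z=(\xi,\eta)\in H=\ell^2\times\ell^2$, we put $\|z\|_s^2=|\xi|_s^2+|\eta|_s^2$ and $\|z\|=\|z\|_0$.
The letter $c$ stands for various positive constants.

Consider the equation $\ddot q+\Omega^2q+\nabla U(q)=u$. In the variables $z=(\xi,\eta)=(\Omega q,\dot q)$, it takes the form
\begin{equation}\label{sys}
\dot z=Az+B\bigl(u-\nabla U(q)\bigr),\qquad y=Cz+n,
\end{equation}
where $Az=(\Omega\eta,-\Omega\xi)$, $D(A)=\ell^2_1\times\ell^2_1$, and $Bv=(0,v)$.
The input $u\in L^1_{\rm loc}([0,\infty);\ell^2)$ is known, the operator $C:H\to\mathbb R^r$ is bounded, and $n\in L^2_{\rm loc}([0,\infty);\mathbb R^r)$ is an unknown measurement noise.

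Fix $\sigma\in[0,1/2)$ and $L>0$. The class $\mathcal U_\sigma(L)$ consists of the potentials $U\in C^3(\ell^2_1;\mathbb R)$ whose derivative is represented by a gradient $\nabla U(q)\in\ell^2$ and which satisfy, for all arguments in $\ell^2_1$,
\begin{align}
|D^2U(q)[a_1,a_2]|&\le L|a_1||a_2|,\label{U1}\\
|D^3U(q)[a_1,a_2,a_3]|&\le L|a_1|_{2\sigma}|a_2||a_3|,\label{U2}\\
|\nabla U(q)-\nabla U(q-a)|_\sigma&\le L(1+|q|_1)|a|_\sigma.\label{U3}
\end{align}
For $\sigma=0$, this just means that the second and third derivatives are bounded by $L$ in $\ell^2$. Positive values of $\sigma$ are needed for distributed nonlinear forces.

We note two consequences:
\begin{align}
|D^3U(q)[a_1,a_2,a_3]|&\le L|a_1|_\sigma|a_2|_\sigma|a_3|,\label{U4}\\
|\nabla^2U(q)a|_\sigma&\le L(1+|q|_1)|a|_\sigma.\label{U5}
\end{align}
Indeed, let $T$ be a finite section of the matrix of $D^3U(q)[\cdot,\cdot,a_3]$. The matrix $\Omega^{-\sigma}T\Omega^{-\sigma}$ is symmetric and similar to $T\Omega^{-2\sigma}$, so its norm is at most $L|a_3|$. This gives~\eqref{U4}, while~\eqref{U5} follows from~\eqref{U3} by Fatou's lemma.

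The Hessian $\nabla^2U(q)$ is bounded on $\ell^2$ and depends continuously on $q\in\ell^2_1$ in the operator norm. Hence, the chain rule applies to $U$ and $\nabla U$ along any curve that is continuous in $\ell^2_1$ and absolutely continuous in $\ell^2$.
As $\nabla U$ is Lipschitz, system~\eqref{sys} has unique global mild solutions.

A mild solution with $\|z(t)\|\le R$ for all $t\ge0$ will be called a \emph{motion of level} $R$.
For example, if $U$ is bounded below and $u=0$, then every solution has a finite level by conservation of energy.

\section{LUENBERGER OBSERVER DESIGN}\label{sec_design}

We look for an observer with a constant gain $F:\mathbb R^r\to H$,
\begin{equation}\label{obs}
\dot{\bar z}=A\bar z+B\bigl(u-\nabla U(\bar q)\bigr)+F(y-C\bar z),
\end{equation}
where $\bar z=(\Omega\bar q,\bar\eta)$. The error is written as $e=z-\bar z=(\Omega x,\delta)$, so that $x=q-\bar q$.

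\begin{assumption}\label{as1}
The number of indices $j$ such that $k\le\omega_j^2<k+1$ is bounded uniformly in $k\in\mathbb N$.
\end{assumption}

\begin{assumption}\label{as2}
$\sum_{j=1}^\infty\omega_j^{2\sigma-2}<\infty$.
\end{assumption}

If the sensors are prescribed rather than designed, we use the following condition, which implies Assumptions~\ref{as1} and~\ref{as2}.

\begin{assumption}\label{as3}
$\liminf(\omega_{j+1}-\omega_j)>0$, and a bounded operator $C_1:\ell^2\to\mathbb R^p$ is given whose columns $c_j$ satisfy $\liminf\omega_j^{1-\sigma}|c_j|>0$.
\end{assumption}

\begin{lemma}\label{le_G}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $\varepsilon>0$. For every large enough $N$, there exist a linear map $S$ with values in some $\mathbb R^p$ and a bilinear form $G$ such that
\begin{equation}\label{Gsmall}
\begin{gathered}
|Sx|\le\varepsilon|x|_1,\\
|G(x,\delta)|\le\varepsilon\min\{|x|_1|\delta|,\ |x|_\sigma|\delta|_\sigma\},
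\end{gathered}
\end{equation}
\begin{equation}\label{Gder}
G(\delta,\delta)-G(x,\Omega^2x)\le|Sx|^2-\tfrac12|x|_\sigma^2-\tfrac12|\delta|_{\sigma-1}^2
\end{equation}
for all finitely supported sequences indexed by $j>N$. The left-hand side of~\eqref{Gder} is a bounded quadratic form of $(\Omega x,\delta)\in H$.
Under Assumption~\ref{as3}, $S$ can be taken as a constant multiple of $C_1\Omega$.
\end{lemma}

\begin{proof}
We take $Sx=\sum_{j>N}b_jx_j$, where the vectors $b_j\in\mathbb R^p$ will satisfy $|b_j|\ge\omega_j^\sigma$ and $\sum|b_j|^2\omega_j^{-2}<\infty$. The bound for $S$ then holds for large $N$.
Put $a_j=\omega_j^{2\sigma}b_j/|b_j|^2$ and
$$M_{jk}=b_j\cdot b_k-(b_j-a_j)\cdot(b_k-a_k).$$
Then $|a_j|\le\omega_j^\sigma$, $M_{jj}\ge\omega_j^{2\sigma}$, and $\sum M_{jk}x_jx_k\le|Sx|^2$.
Define $G=G_1+G_2$ by
$$G_1=\sum_{j\ne k}\frac{2M_{jk}\,x_j\delta_k}{\omega_j^2-\omega_k^2},\qquad
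G_2=-\frac12\sum_j\omega_j^{2\sigma-2}x_j\delta_j,$$
where the terms with $M_{jk}=0$ are omitted. The form $G_1$ is antisymmetric, and symmetrization in $j,k$ shows that the left-hand side of~\eqref{Gder} equals
$$\sum_{j\ne k}M_{jk}x_jx_k+\tfrac12|x|_\sigma^2-\tfrac12|\delta|^2_{\sigma-1}.$$
This form satisfies~\eqref{Gder}, and it is bounded because $|M_{jk}|\le3|b_j||b_k|$.
The form $G_2$ obeys~\eqref{Gsmall} with the constant $\omega_{N+1}^{-2}$. It remains to choose $b_j$ and to estimate $G_1$.

Given $K>0$, Assumption~\ref{as1} provides $p$ such that $\omega_{j+p}^2-\omega_j^2\ge K$ for all $j$.
Let $b_j$ be $\omega_j^\sigma$ times the coordinate unit vector of $\mathbb R^p$ with number $j$ modulo $p$. Then $a_j=b_j$ and
$$G_1=2\langle\Omega^\sigma x,\mathsf H\Omega^\sigma\delta\rangle
=2\langle\Omega^{2\sigma}x,\Omega^{-\sigma}\mathsf H\Omega^\sigma\delta\rangle,$$
where $\mathsf H_{jk}=(\omega_j^2-\omega_k^2)^{-1}$ for distinct $j\equiv k\pmod p$, and $\mathsf H_{jk}=0$ otherwise.
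The Montgomery--Vaughan form of Hilbert's inequality~\cite{MV} states that the matrix $((\lambda_j-\lambda_k)^{-1})_{j\ne k}$ has norm at most $\pi/K$ if the real numbers $\lambda_j$ are $K$-separated. Thus, $\|\mathsf H\|\le\pi/K$.
Since $|s^\sigma-1|\le|s-1|$ for $s>0$, the entries of $\Omega^{-\sigma}\mathsf H\Omega^\sigma-\mathsf H$ are bounded by $(\omega_j\omega_k)^{-1}$. The Hilbert--Schmidt norm of this difference is therefore at most $\sum_{j>N}\omega_j^{-2}$.
Taking $K$ and then $N$ large, we get~\eqref{Gsmall}.

Under Assumption~\ref{as3}, we multiply $C_1$ by a constant so that $b_j=\omega_jc_j$ satisfies $|b_j|\ge\omega_j^\sigma$ for large $j$. Then
$$|M_{jk}|\le2\bigl(\omega_j^\sigma\omega_k|c_k|+\omega_k^\sigma\omega_j|c_j|\bigr).$$
After division by either $\omega_j$ or $\omega_j^\sigma\omega_k^\sigma$, the coefficients of $G_1$ are bounded by $4(|c_j|+|c_k|)/|\omega_j-\omega_k|$.
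By the gap condition, the sum of their squares is at most $c\sum_{j>N}|c_j|^2$, which tends to zero as $N\to\infty$.
\end{proof}

Let $\gamma\ge1$ be a gain parameter. We apply Lemma~\ref{le_G} with $\varepsilon=1/(40\gamma)$, taking $N$ so large that $\omega_{N+1}^2\ge10L$. Then we choose $\beta\ge48\gamma$ with $\beta^2\ge\omega_N^2+2L$.
The subscripts $-$ and $+$ will denote the components with $j\le N$ and $j>N$, respectively. Define $Q(e)=Q_-+Q_+$ by
$$\begin{aligned}
Q_-&=\tfrac12|\delta_-|^2-\tfrac\beta2\langle x_-,\delta_-\rangle+\tfrac34\beta^2|x_-|^2,\\
Q_+&=\tfrac12\|e_+\|^2+8\gamma\,G(x_+,\delta_+)=\tfrac12\langle Pe_+,e_+\rangle.
\end{aligned}$$
The self-adjoint operator $P$ satisfies $\|P-I\|\le1/5$, and $Q_-\ge\frac14|\delta_-|^2+\frac12\beta^2|x_-|^2$. Therefore,
\begin{equation}\label{Qbounds}
\tfrac14\|e\|^2+L|x|^2\le Q(e)\le Q_-+\|e_+\|^2.
\end{equation}
With $C_+z_+=Sq_+$, the output and the gain are
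\begin{equation}\label{CF}
\begin{aligned}
Cz&=(q_-,\,C_+z_+)\in\mathbb R^{N}\times\mathbb R^p,\\
F(y_-,y_+)&=\bigl(\beta\Omega y_-,\,(\beta^2-\Omega^2)y_-\bigr)\\
&\quad+16\gamma P^{-1}C_+^*y_+.
\end{aligned}
\end{equation}
Only displacements are measured, and $C$ and $F$ do not depend on $U$. The first block of $F$ is a classical high-gain design (cf.~\cite{GHO}). The second one is a perturbation of the collocated gain of~\cite{ZK}.
Finally, put
$$\mathcal D(e)=4Q_-+\mathcal D_+,\qquad \mathcal D_+=|Sx_+|^2+\|e_+\|^2_{\sigma-1}.$$
Note that $\mathcal D(e)\ge\|e\|_{\sigma-1}^2\ge|x|_\sigma^2$.

\begin{lemma}\label{le_diss}
Let $e=(\Omega x,\delta)$ be a mild solution of
\begin{equation}\label{lin}
\dot e=(A-FC)e-Fn-B(v+g)
\end{equation}
with $n\in L^2_{\rm loc}$, $v\in L^2_{\rm loc}(\ell^2_\sigma)$, and $g\in L^1_{\rm loc}(\ell^2)$. Then, almost everywhere,
\begin{equation}\label{diss}
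\dot Q+\langle v,\dot x\rangle\le-2\gamma\mathcal D+\frac{|v|_\sigma^2}{\gamma}+c|n|^2+\sqrt{2Q}\,|g|,
\end{equation}
where $c$ depends only on the design.
\end{lemma}

\begin{proof}
By Lemma~\ref{le_G}, the derivative of $Q$ along $A$ is a bounded quadratic form. Hence, the formula for $\dot Q$ extends from classical to mild solutions by density, and $Q(e(t))$ is absolutely continuous.

Suppose first that $n=0$ and $g=0$. By~\eqref{Gder} and~\eqref{CF},
$$\dot Q_+\le-4\gamma\mathcal D_+-\langle v_+,\delta_+\rangle-8\gamma\,G(x_+,v_+).$$
As $\|16\gamma P^{-1}C_+^*\|\le1/2$, we have $|\dot x_+-\delta_+|\le\frac12|Sx_+|$. Together with~\eqref{Gsmall}, this gives
$$\begin{aligned}
\dot Q_++\langle v_+,\dot x_+\rangle&\le-4\gamma\mathcal D_++|v|_\sigma\sqrt{\mathcal D_+}\\
&\le-3\gamma\mathcal D_++|v|_\sigma^2/(4\gamma).
\end{aligned}$$
For the low modes, put $X=\beta x_-$ and $Y=\delta_--X=\dot x_-$. Then $\dot X=\beta Y$, $\dot Y=-\beta(X+Y)-v_-$, and
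$$Q_-=\tfrac12|Y|^2+\tfrac12\langle X,Y\rangle+\tfrac34|X|^2\le|X|^2+|Y|^2.$$
A direct calculation yields
$$\begin{aligned}
\dot Q_-+\langle v_-,\dot x_-\rangle&=-\tfrac\beta2\bigl(|X|^2+|Y|^2\bigr)-\tfrac12\langle X,v_-\rangle\\
&\le-\tfrac\beta4Q_-+|v|^2/(4\beta).
\end{aligned}$$
The sum of the two bounds is at most $-3\gamma\mathcal D+|v|_\sigma^2/(2\gamma)$.

The noise changes $\dot Q_+$ by $-16\gamma\,Sx_+\cdot n_+$, $\dot Q_-$ by $O(\sqrt{Q_-}|n|)$, and $\dot x$ by $O(|n|)$. Its total contribution is at most
$$c|n|\bigl(\sqrt{\mathcal D}+|v|\bigr)\le\tfrac\gamma2\mathcal D+|v|^2/(2\gamma)+c|n|^2.$$
Since $Q(Bg)=\frac12|g|^2$, the Cauchy--Schwarz inequality for $Q$ bounds the contribution of $g$ by $\sqrt{2Q}\,|g|$.
\end{proof}

\begin{remark}\label{rem}
The proof leaves a margin of $\frac\gamma2\mathcal D$. So, Lemma~\ref{le_diss} remains true for the output $Cz+Tq$ if $T:\ell^2\to\mathbb R^r$ has a small enough norm, since this only replaces $n$ by $n+Tx$. The proof of Theorem~\ref{th_main} below then applies without changes. In particular, the modal coordinates $q_1,\dots,q_N$ may be replaced by their approximations built from local averages of the displacement.
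\end{remark}

\section{PRECOMPACTNESS OF THE ERROR TRAJECTORIES}\label{sec_compact}

In this section, $U\in\mathcal U_\sigma(L)$, $z$ is a motion of level $R$, $\bar z$ is any solution of~\eqref{obs}, and
$$L'=L(1+R),\qquad\gamma\ge\max\{1,2L'\}.$$
The error satisfies~\eqref{lin} with $g=0$ and $v=\nabla U(q)-\nabla U(\bar q)$. By~\eqref{U3}, $|v|_\sigma\le L'|x|_\sigma$.
Consider the functional
$$\mathcal W=Q(e)+U(\bar q)-U(q)+\langle\nabla U(q),x\rangle.$$

\begin{lemma}\label{le_W}
We have $\frac12Q\le\mathcal W\le\frac32Q$ and
\begin{equation}\label{Wdot}
\dot{\mathcal W}\le-\gamma\mathcal D+c|n|^2.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{U1} and~\eqref{Qbounds}, $|\mathcal W-Q|\le\frac L2|x|^2\le\frac12Q$. The chain rule gives
$$\begin{aligned}
\dot{\mathcal W}=\dot Q&+\langle v,\dot x\rangle\\
&+\langle\nabla U(q-x)-\nabla U(q)+\nabla^2U(q)x,\ \dot q\rangle.
\end{aligned}$$
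The last term is at most $\frac12LR|x|_\sigma^2$ by~\eqref{U4}. It remains to apply~\eqref{diss} and to note that $L'^2/\gamma+LR/2\le\gamma$.
\end{proof}

The error equation is nonautonomous, so precompactness does not follow from the compactness of a resolvent. We use instead a commutator argument in the time variable, in the spirit of Friedrichs' lemma~\cite{Fr}.

\begin{lemma}\label{le_comp}
If $n=0$, then $\{e(t)\}_{t\ge0}$ is precompact in $H$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le_W}, $e$ is bounded in $H$, $\dot x$ is bounded in $\ell^2$, and $x,v\in L^2(0,\infty;\ell^2_\sigma)$.
Write $v=V(t)x$ with $V=\int_0^1\nabla^2U(q-sx)\,ds$. These operators are symmetric, and $\|V\|\le L$. By~\eqref{U4}, $V(t)$ is Lipschitz in $t$ as an operator from $\ell^2_\sigma$ to $\ell^2_{-\sigma}$. Let $\dot V$ be its weak derivative.

For $\tau>0$, put $Je(t)=\tau^{-1}\int_t^{t+\tau}e(s)\,ds$ and $\tilde e=e-Je$, and define $\tilde x$, $\tilde v$ in the same way. As $\tau\to0$, the functions $\tilde x$ and $\tilde v$ tend to zero in $L^2(0,\infty;\ell^2_\sigma)$, $\sup_t|\tilde x|\to0$, and $\|\tilde e(0)\|\to0$.

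We have $\tilde v=V\tilde x+w$, where $w=VJx-J(Vx)$ is uniformly bounded in $\ell^2$. Its derivative
$$\dot w(t)=\dot V(t)Jx(t)+\frac{V(t)-V(t+\tau)}{\tau}\,x(t+\tau)$$
is bounded in $L^2(0,\infty;\ell^2_{-\sigma})$ uniformly in $\tau$. Therefore,
$$\begin{aligned}
\int_0^t\langle\tilde v,\dot{\tilde x}\rangle\,ds
&=\Bigl[\tfrac12\langle V\tilde x,\tilde x\rangle+\langle w,\tilde x\rangle\Bigr]_0^t\\
&\quad-\int_0^t\Bigl(\tfrac12\langle\dot V\tilde x,\tilde x\rangle+\langle\dot w,\tilde x\rangle\Bigr)ds
\end{aligned}$$
tends to zero as $\tau\to0$, uniformly in $t\ge0$.
The function $\tilde e$ solves~\eqref{lin} with $\tilde v$ in place of $v$. Integrating~\eqref{diss} for $\tilde e$, we conclude that $\sup_t\|e-Je\|\to0$.

For fixed $\tau$, the vector $Je(t)$ belongs to $D(A)$, and
$$AJe=\tau^{-1}\bigl(e(t+\tau)-e(t)\bigr)+FCJe+BJv$$
is bounded. As $A^{-1}$ is compact, the set $\{Je(t)\}_{t\ge0}$ is precompact. Thus, the trajectory is uniformly approximated by precompact sets.
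\end{proof}

\section{ASYMPTOTIC STABILITY AND DECAY RATE}\label{sec_stab}

\begin{theorem}\label{th_main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $L,R>0$, and let $0<\alpha<\alpha_0=1/(2-2\sigma)$. Define $C$ and $F$ by~\eqref{CF} with $\gamma$ large enough.
Then there is $M>0$ such that, for every $U\in\mathcal U_\sigma(L)$, every motion of level $R$, and every $\bar z(0)\in H$, the error of observer~\eqref{obs} has the following properties:
\begin{itemize}
\item[(i)] $\|e(t)\|^2\le M\bigl(\|e(0)\|^2+\int_0^t|n|^2ds\bigr)$ for all $t\ge0$;
\item[(ii)] if $n=0$, then $\|e(t)\|\to0$ as $t\to\infty$;
\item[(iii)] if $n=0$ and $e(0)\in D(A)$, then $\|e(t)\|=O(t^{-\alpha})$, with a constant that may depend on the solution.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) follows by integrating~\eqref{Wdot}. Let now $n=0$.
Since $\int_0^\infty\mathcal D\,dt<\infty$, there are $t_k\to\infty$ with $\|e(t_k)\|_{\sigma-1}\to0$. By Lemma~\ref{le_comp}, $\|e(t_k)\|\to0$. As $\mathcal W$ is nonincreasing, we obtain (ii).

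Let $e(0)\in D(A)$. Since $v\in C^1([0,\infty);\ell^2)$, the solution $e$ is classical, and $\dot e$ is a mild solution of~\eqref{lin} with the force
$$\dot v=\nabla^2U(q)\dot x+g,\qquad g=\bigl(\nabla^2U(q)-\nabla^2U(\bar q)\bigr)\dot{\bar q}.$$
By (ii), there is $t_0\ge1$ such that $|\dot{\bar q}|\le R+1$ for $t\ge t_0$. Then $|g|\le L'|x|_{2\sigma}$ by~\eqref{U2}. Put
$$\mathcal W_1=Q(\dot e)+\tfrac12\langle\nabla^2U(q)\dot x,\dot x\rangle\ge\tfrac12Q(\dot e)\ge\tfrac18\|\dot e\|^2.$$
We apply~\eqref{diss} to $\dot e$ and use~\eqref{U4},~\eqref{U5} as in Lemma~\ref{le_W}. This gives $\dot{\mathcal W}_1\le2\sqrt{\mathcal W_1}\,|g|$.
As $\|Ae\|\le\|\dot e\|+c\|e\|$ and $e$ is bounded, there is a constant $Z_0$ such that
$$\|e(t)\|_1\le Z(t):=Z_0+3L'\int_{t_0}^t|x|_{2\sigma}\,ds,\qquad t\ge t_0.$$

Fix $\theta\in(0,1)$ with $(3L'+2)\theta\le\alpha_0-\alpha$. We estimate the modes with $\omega_j\le(t/\theta)^{\alpha_0}$ by $\mathcal D$ and the other modes by $Z$. Since $1/2\le\alpha_0<1$ and $\sigma\alpha_0=\alpha_0-1/2$, this yields
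$$\begin{aligned}
|x|_{2\sigma}&\le\theta^{-1/2}t^{\alpha_0-1/2}\sqrt{\mathcal D}+\theta Z/t,\\
\mathcal W&\le\tfrac32\bigl(\theta^{-1}t\,\mathcal D+\theta\,t^{-2\alpha_0}Z^2\bigr),
\end{aligned}$$
where~\eqref{Qbounds} is used in the second line.
For $\Phi=Z^2+t^{2\alpha_0}\mathcal W$, these bounds, \eqref{Wdot}, and Young's inequality imply
$$\dot\Phi\le\frac{(6L'+4)\theta}{t}Z^2+\Bigl(\frac{9L'^2}{\theta^2}+\frac3\theta-\gamma\Bigr)t^{2\alpha_0}\mathcal D.$$
Take $\gamma\ge2L'+9L'^2\theta^{-2}+3\theta^{-1}$. Then $\Phi=O(t^{(6L'+4)\theta})$ by Gronwall's lemma, so $\mathcal W=O(t^{-2\alpha})$.
\end{proof}

Denote by $m_j$ the squared Hilbert--Schmidt norm of the restriction of $C$ to the plane of the variables $(\xi_j,\eta_j)$. For every bounded $C:H\to\mathbb R^r$, we have $\sum m_j<\infty$.

\begin{lemma}\label{le_rate}
Let $U=0$, and let $C$ and $F$ be any bounded operators for which (i) and (iii) hold with some $\alpha>0$. Then $m_j\ge c\,\omega_j^{-1/\alpha}$. In particular, $\sum\omega_j^{-1/\alpha}<\infty$.
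\end{lemma}

\begin{proof}
The error equation is now linear and autonomous. By the uniform boundedness principle, $\|e(t)\|\le c_0t^{-\alpha}\|Ae(0)\|$ for $t>0$.
Take a free vibration of norm $R$ in the $j$th mode, and let $\bar z(0)=0$. At $t=(2c_0\omega_j)^{1/\alpha}$, we have $\|\bar z(t)\|\ge R/2$.
The same output can be regarded as noise added to the output of the plant at rest. Hence, (i) gives $\|\bar z(t)\|^2\le MR^2m_jt$.
\end{proof}

The sensors designed in Lemma~\ref{le_G} have $m_j=\omega_j^{2\sigma-2}$ for $j>N$. So, the exponent $\alpha_0$ cannot be exceeded with these sensors by any gain satisfying (i).

\section{NECESSITY OF THE SPECTRAL CONDITIONS}\label{sec_nec}

Given $U$ and $C$, an \emph{estimator} is any rule that produces $\bar z(t)\in H$ from an initial guess $\bar z(0)$ and the restrictions of $u$ and $y$ to $[0,t]$.
It is \emph{convergent} if (ii) holds for all motions of level $R$ and all initial guesses.
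It is \emph{stable} if, for each $\varepsilon>0$, there is $\varepsilon'>0$ such that
$$\|e(0)\|+\|n\|_{L^2(0,\infty)}\le\varepsilon'\quad\Longrightarrow\quad\sup_{t\ge0}\|e(t)\|\le\varepsilon$$
for all motions of level $R$.

Our counterexamples are made of anharmonic oscillators. Fix an even function $\Psi\in C_c^\infty(\mathbb R)$ with $|\Psi''|,|\Psi'''|\le L/2$ that vanishes on $[0,R/8]$ and is nondecreasing and nonconstant on $[0,R/4]$. The function
$$\phi(\varrho)=\frac1{2\pi\varrho}\int_0^{2\pi}\Psi'(\varrho\cos s)\cos s\,ds$$
satisfies $\phi(R/8)=0<\phi(R/4)$. So, there is $\varrho_0\in(R/8,R/4)$ with $\phi(\varrho_0)>0$ and $\phi'(\varrho_0)>0$.
Put $d_j=\omega_j^{2\sigma-2}$ and
$$U_{j,\lambda}(q)=\tfrac\lambda2q_j^2+\omega_j^{2\sigma-3}\Psi(\omega_jq_j),\qquad0\le\lambda\le L/2.$$
These potentials belong to $\mathcal U_\sigma(L)$. So does $U_*=\sum_jU_{j,0}$, because this sum is locally finite on $\ell^2_1$ and its derivatives are diagonal.

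For $u=0$, the $j$th mode obeys
$$\ddot\xi_j+(\omega_j^2+\lambda)\xi_j+\omega_j^{2\sigma-1}\Psi'(\xi_j)=0.$$
After rescaling time, this is $X''+X+\kappa\Psi'(X)=0$ with $\kappa=\omega_j^{2\sigma-1}/(\omega_j^2+\lambda)\to0$.
In polar coordinates $(X,X')=r(\cos s,-\sin s)$, we have $s'=1+\kappa\Psi'(r\cos s)\cos s/r$.
Consequently, for fixed $\varrho\in(R/8,R/4)$ and large $j$, the solution starting from $(\xi_j,\eta_j)=(\varrho,0)$ is periodic with the frequency
\begin{equation}\label{freq}
\nu=\sqrt{\omega_j^2+\lambda}+d_j\bigl(\phi(\varrho)+o(1)\bigr),
\end{equation}
which is continuous in $\lambda$, and
\begin{equation}\label{orbit}
(\xi_j,\eta_j)(t)=\varrho(\cos\nu t,-\sin\nu t)+o(1).
\end{equation}
Here $j\to\infty$, uniformly in $\lambda$. The remainder in~\eqref{orbit} is small in $C^3$ as a $2\pi$-periodic function of $\nu t$, and it has zero mean since $\Psi$ is even. With the other modes at rest, this solution is a motion of level $R$.

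The next lemma uses the comparison of two trajectories familiar from detectability theory~\cite{SW}.

\begin{lemma}\label{le_nec}
If system~\eqref{sys} with $U=U_*$ admits a stable estimator, then $\liminf m_j/d_j>0$.
\end{lemma}

\begin{proof}
Let $\varepsilon'$ correspond to $\varepsilon=\varrho_0/2$. Choose $\varrho_1\in(\varrho_0,R/4)$ with $\varrho_1-\varrho_0\le\varepsilon'/2$ and $\phi(\varrho_1)>\phi(\varrho_0)$.
Let $z^0$ and $z^1$ be the motions~\eqref{orbit} with these amplitudes, and let $\nu_0$ and $\nu_1$ be their frequencies.
At the time $T=\pi/(\nu_1-\nu_0)=O(1/d_j)$, they are in antiphase, so
$$\|z^1(T)-z^0(T)\|=\varrho_0+\varrho_1+o(1)>2\varepsilon.$$
Feed the estimator with the guess $z^0(0)$ and the signal $Cz^0$ on $[0,T]$. These are exact data for $z^0$. They are also data for $z^1$, with an initial error at most $\varepsilon'/2$ and a noise of squared norm $O(m_j/d_j)$.
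If $m_j/d_j\to0$ along a subsequence, then $\bar z(T)$ is eventually within $\varepsilon$ of both states, which is impossible.
\end{proof}

\begin{theorem}\label{th_iff}
For any $\sigma\in[0,1/2)$ and $L,R>0$, the following statements are equivalent.
\begin{itemize}
\item[(a)] Assumptions~\ref{as1} and~\ref{as2} hold.
\item[(b)] There exist $r$ and bounded operators $C:H\to\mathbb R^r$ and $F:\mathbb R^r\to H$ such that observer~\eqref{obs} is convergent for every $U\in\mathcal U_\sigma(L)$.
\item[(c)] There exist $r$ and a bounded operator $C:H\to\mathbb R^r$ such that every $U\in\mathcal U_\sigma(L)$ admits a stable and convergent estimator.
\end{itemize}
This remains true if only motions with $u=0$ are considered.
\end{theorem}

\begin{proof}
By Theorem~\ref{th_main}, (a) implies (b) and (c). The converse implications will use only unforced motions.

Suppose that Assumption~\ref{as1} fails. Then, for any $r$, some interval of length $L$ contains $2r+1$ of the numbers $\omega_j^2$.
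A diagonal quadratic potential from $\mathcal U_\sigma(L)$ moves them to a common value $\nu^2>0$. The span of the corresponding modes contains a small vector $a\ne0$ with $C(\Omega a,0)=C(0,a)=0$. The motion $q=a\cos\nu t$ has the same output as the state of rest, so no estimator is convergent. Thus, each of (b) and (c) implies Assumption~\ref{as1}.

By Lemma~\ref{le_nec}, (c) also implies Assumption~\ref{as2}. It remains to disprove (b) when Assumption~\ref{as1} holds and $\sum d_j=\infty$. For any given $C$ and $F$, we will trap the observer in a small periodic regime, as on the lower branch of a forced Duffing oscillator.

We complexify $H$ and increase $m_j$ by the squared Hilbert--Schmidt norm of $F^*$ on the $j$th plane. The sequence $m_j$ is still summable. For $\nu>0$, put
$$\Gamma(\nu)=C(i\nu-A)^{-1}F,\qquad\psi(\nu)=\sum_l\frac{m_l}{\nu-\omega_l}.$$
Then $\|(i\nu-A)^{-1}F\|^2\le|\psi'(\nu)|$.
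By the weak-type inequality of Loomis~\cite{Lo}, for real poles $\nu_l$ and summable coefficients $w_l$, the set where $|\sum w_l/(\nu-\nu_l)|>s$ has measure at most $c\sum|w_l|/s$.
Hence, the set $\mathcal E$ consisting of all $\omega_l$ and all $\nu\ge1$ with $\|\Gamma(\nu)\|>1/4$ or $|\psi(\nu)|>1$ has finite measure.
For the set $\mathcal E^*$ of all $\nu\ge1$ with $k\nu\in\mathcal E$ for some $k\in\mathbb N$, we obtain
$$\int_{\mathcal E^*}\nu^{2\sigma-1}d\nu\le\int_{\mathcal E}\nu^{2\sigma-1}\sum_{k\le\nu}k^{-2\sigma}d\nu\le\frac{|\mathcal E|}{1-2\sigma}.$$

The intervals $I_j=\{\nu>0:L/8\le\nu^2-\omega_j^2\le L/4\}$ have lengths of order $1/\omega_j$. Their overlap is bounded by Assumption~\ref{as1}, so
$$\sum_j\bigl(m_j+\omega_j^{2\sigma-1}|I_j\cap\mathcal E^*|\bigr)<\infty.$$
Since $\sum d_j=\infty$, there is a subsequence along which $m_j=o(d_j)$ and $|I_j\cap\mathcal E^*|=o(|I_j|)$. From now on, $j$ is a large member of this subsequence.

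The interval $kI_j$ contains $O(k^2)$ frequencies, and $\psi$ is monotone between them. So, the integral of $|\psi'|$ over $kI_j\cap\{|\psi|\le1\}$ is $O(k^2)$, and
$$\int_{I_j\setminus\mathcal E^*}\sum_{k\ge1}k^{-3}|\psi'(k\nu)|\,d\nu\le c.$$
We can therefore fix $\nu\in I_j$ such that
\begin{equation}\label{good}
\|\Gamma(k\nu)\|\le\tfrac14,\quad|\psi'(k\nu)|\le ck^3\omega_j\quad\text{for all }k\in\mathbb N.
\end{equation}
As $\omega_jd_j\to0$, formula~\eqref{freq} provides $\lambda\in[0,L/2]$ for which the motion of amplitude $\varrho_0$ in the potential $U=U_{j,\lambda}$ has the frequency $\nu$. Its output is
$$y(t)={\rm Re}\sum_{k\ge1}y_ke^{ik\nu t},\qquad|y_k|\le c\sqrt{m_j}\,k^{-3}.$$

Let $A_\lambda$ be the generator obtained from $A$ by adding the linear force $-\lambda q_j$. It differs from $A$ only on the $j$th plane. On this plane, both resolvents at $ik\nu$ are $O(1/d_j)$ uniformly in $k$, because of~\eqref{freq} and $\phi(\varrho_0)>0$.
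By~\eqref{good}, the operators $R_k=(ik\nu-A_\lambda)^{-1}F$ satisfy
$$\begin{aligned}
\|CR_k\|&\le\tfrac14+O(m_j/d_j)\le\tfrac12,\\
\|R_k\|&\le c\bigl(k^{3/2}\sqrt{\omega_j}+\sqrt{m_j}/d_j\bigr).
\end{aligned}$$
Hence, the series
$$\bar z(t)={\rm Re}\sum_{k\ge1}R_k(I+CR_k)^{-1}y_ke^{ik\nu t}$$
converges uniformly to a mild solution of $\dot{\bar z}=A_\lambda\bar z+F(y-C\bar z)$, and
$$\sup_t\|\bar z(t)\|\le c\bigl(\sqrt{m_j\omega_j}+m_j/d_j\bigr)=o(1).$$
Since $\Psi'$ vanishes near zero, $\bar z$ also solves the nonlinear equation~\eqref{obs}. But $\|z(t)\|=\varrho_0+o(1)$ for all $t$, so the observer is not convergent.
\end{proof}

The nonvanishing condition for the output coefficients in~\cite{ZK} has the following nonlinear counterpart.

\begin{corollary}\label{cor}
Let $\liminf(\omega_{j+1}-\omega_j)>0$, and let $C_1:\ell^2\to\mathbb R^p$ be a bounded operator with columns $c_j$. The output $(q_1,\dots,q_N,C_1\xi)$ has property (c) for some $N$ if and only if $\liminf\omega_j^{1-\sigma}|c_j|>0$. In this case, Theorem~\ref{th_main} holds with such an output.
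\end{corollary}

\begin{proof}
The necessity follows from Lemma~\ref{le_nec}. Conversely, under Assumption~\ref{as3}, the output in~\eqref{CF} is a linear function of the given one.
\end{proof}

\section{BEAM, STRING, PLATE, AND MEMBRANE VIBRATIONS}\label{sec_ex}

In this section, $x$ is the space variable and $w(x,t)$ is the deflection. In Theorems~\ref{th_beam} and~\ref{th_plate}, the nonlinear force is given by an arbitrary function $f\in C^2(\mathbb R)$. The motions of level $R$ satisfy $|w|\le cR$ in these models. We modify $f$ outside this range so that $f'$ and $f''$ are bounded, and use the modified function in the observer.

Consider first the beam of~\cite{ZK}. It has length $l$, density $\rho$, and stiffness $EI$, is hinged at both ends, and carries a body of mass $m$ at $l_0\in(0,l)$. We let the spring supporting the body have the nonlinear restoring force $\varkappa w+f(w)$, where $\varkappa>0$.
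With $\omega^2=EI\mu^4/\rho$, the modes $W\in C^2[0,l]$ of the linear part satisfy $W''''=\mu^4W$ for $x\ne l_0$, $W=W''=0$ at the ends, and
$$EI\bigl(W'''(l_0-0)-W'''(l_0+0)\bigr)=(\varkappa-m\omega^2)W(l_0).$$
They are taken orthonormal with respect to the norm given by $\int_0^l\rho W^2dx+mW(l_0)^2$.

\begin{theorem}\label{th_beam}
For every $R>0$ and $\alpha\in(0,2/3)$, this beam admits an observer~\eqref{obs} with properties (i)--(iii) for the motions of level $R$. It uses only the slope $w_x(0,t)$, the displacement $w(l_0,t)$, and the mean deflections over a sufficiently fine finite partition of $[0,l]$.
\end{theorem}

\begin{proof}
Put $l_1=l-l_0$. By the continuity of $W$ and $W''$,
$$W=\begin{cases}
a\sin\mu x+h\,\dfrac{\sinh\mu x}{\sinh\mu l_0},&x\le l_0,\\[2mm]
b\sin\mu(l-x)+h\,\dfrac{\sinh\mu(l-x)}{\sinh\mu l_1},&x\ge l_0,
\end{cases}$$
where $a\sin\mu l_0=b\sin\mu l_1$. With $s=\coth\mu l_0+\coth\mu l_1$, the remaining conditions read
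$$\begin{gathered}
a\cos\mu l_0+b\cos\mu l_1=-sh,\\
2EI\mu^3sh=(\varkappa-m\omega^2)W(l_0).
\end{gathered}$$
As $\mu\to\infty$, we have $s\to2$ and $W(l_0)=a\sin\mu l_0+h=O(h/\mu)$. Hence, $h=-a\sin\mu l_0+O(a/\mu)$.
Substituting the resulting values of $b\sin\mu l_1$ and $b\cos\mu l_1$, we find that $W=a(Y_\mu+o(1))$ in $L^2(0,l)$, where
$$Y_\mu(x)=\sin\mu x-2\sin(\mu l_0)\sin\bigl(\mu\max\{x-l_0,0\}\bigr).$$
The norm of $Y_\mu$ is bounded above and below for large $\mu$, so $|a|\asymp1$. Thus, $|W_j'(0)|\asymp\mu_j$ and $W_j(l_0)=O(1/\mu_j)$.
Since $Y_\mu$ is Lipschitz in $\mu$, the orthogonality of the modes implies $\liminf(\mu_{j+1}-\mu_j)>0$.

The slope sensor has the coefficients $c_j=W_j'(0)/\omega_j$, and $|c_j|\asymp\omega_j^{-1/2}$ for large $j$. It is therefore bounded and satisfies Assumption~\ref{as3}.
For $\sigma<1/4$, the sequence $(W_j(l_0))$ belongs to $\ell^2_\sigma$, so the potential $U=\int_0^{w(l_0)}f$ belongs to some $\mathcal U_\sigma(L)$.
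We apply Corollary~\ref{cor} with $\sigma$ close to $1/4$. Finally, we approximate $W_1,\dots,W_N$ by step functions and use Remark~\ref{rem}.
\end{proof}

Consider next a structure on a nonlinear foundation,
\begin{equation}\label{pde}
w_{tt}+\mathcal Aw+f(w)=u,
\end{equation}
in one of two settings. For the \emph{string}, $\mathcal A=1-\partial_x^2$ on an interval with fixed or free ends; this includes the sine-Gordon and nonlinear Klein--Gordon equations.
For the \emph{plate}, $\mathcal A=\Delta^2$ on the hinged rectangle $(0,\pi)\times(0,\pi/\sqrt\vartheta)$. We assume that $\vartheta$ is badly approximable, i.e., $|k_1+\vartheta k_2|\ge c/|k_2|$ for all integers $k_1$ and $k_2\ne0$. An example is $\vartheta=\sqrt2$.

\begin{theorem}\label{th_plate}
In both settings, for every $R>0$ and $\alpha\in(0,1)$, equation~\eqref{pde} admits an observer~\eqref{obs} with finitely many bounded displacement sensors that has properties (i)--(iii) for the motions of level $R$.
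For $f=0$, no bounded $C$ and $F$ provide both (i) and (iii) with $\alpha=1$.
\end{theorem}

\begin{proof}
In both cases $\omega_j\asymp j$. So, Assumption~\ref{as2} holds for all $\sigma<1/2$, and the last assertion follows from Lemma~\ref{le_rate}.
Assumption~\ref{as1} is obvious for the string. The frequencies of the plate are $k_1^2+\vartheta k_2^2$ with $k_1,k_2\in\mathbb N$. Those of distinct modes satisfy $|\omega-\omega'|\ge c/(\omega+\omega')$, so their squares are uniformly separated.

Let $d\in\{1,2\}$ be the space dimension, $\sigma\in(1/4,1/2)$, and $U=\int\!\int_0^{w(x)}f(s)\,ds\,dx$. Condition~\eqref{U1} is clear, and~\eqref{U2} follows from the embeddings $\ell^2_{2\sigma}\subset H^{2d\sigma}\subset L^\infty$.

To check~\eqref{U3}, put $g=f(w)-f(w-a)$ for $w,a\in\ell_1^2$. This function belongs to $H^1$ and vanishes on the fixed or hinged boundary. For such functions, $|\cdot|_\sigma$ is equivalent to the norm of $H^{d\sigma}$, whose square is
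$$\int g^2dx+\iint\frac{|g(x)-g(x')|^2}{|x-x'|^{d+2d\sigma}}\,dx\,dx'.$$
We have $|g|\le c|a|$ and
$$\begin{aligned}
|g(x)-g(x')|&\le c|a(x)-a(x')|\\
&\quad+c|a(x)|\,|w(x)-w(x')|.
\end{aligned}$$
The space $\ell^2_1\subset H^d$ embeds into a H\"older space of exponent greater than $d\sigma$. Hence, $|g|_\sigma\le c(1+|w|_1)|a|_\sigma$.
It remains to apply Theorem~\ref{th_main} with $\sigma$ close to $1/2$.
\end{proof}

The potentials of Section~\ref{sec_nec} were tailored to the problem. Our last result shows that the divergence of $\sum\omega_j^{-2}$ is an obstruction for a standard model as well.

\begin{theorem}\label{th_membrane}
Let $R>0$, and consider the equation $w_{tt}-\Delta w+\sin w=u$ with the Neumann condition in a bounded smooth domain of $\mathbb R^d$. A bounded finite-dimensional output and an estimator satisfying (i) for all motions of level $R$, forced ones included, exist if and only if $d=1$.
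\end{theorem}

\begin{proof}
Here $\Omega^2=1-\Delta$, and the case $d=1$ is covered by Theorem~\ref{th_plate}.
Suppose that such an estimator exists. Let $z^0$ and $z^1$ be solutions with the same input that stay in the ball of radius $R$ on $[0,t]$. Each of them extends to a motion of level $R$ if the input cancels the nonlinear force after the time $t$.
With the exact data of $z^0$, the estimator returns $z^0(t)$. Reading these data as noisy data for $z^1$, we see that $\zeta=z^1-z^0$ satisfies
\begin{equation}\label{ioss}
\|\zeta(t)\|^2\le M\Bigl(\|\zeta(0)\|^2+\int_0^t|C\zeta|^2ds\Bigr).
\end{equation}
Difference quotients of solutions converge locally uniformly in time, by dominated convergence and Gronwall's lemma. So,~\eqref{ioss} also holds for the variational equation along any motion with $\sup_t\|z^0\|<R$.

Fix a small $w_*>0$ and then a small $\theta>0$. For large $j$, put $\nu^2=\omega_j^2-1+\cos w_*$ and define $w_0(t)$ near $w_*$ by
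$$\cos w_0=\cos w_*+8\theta\nu^{-1}\sin2\nu t-16\theta^2\nu^{-4}\cos^4\nu t.$$
Then $|\dot w_0|\le c\theta/w_*$. Thus, the spatially constant function $w=w_0(t)$ is a motion of level less than $R$ for the load $u=\ddot w_0+\sin w_0$.
The variational equation decouples, and its $j$th component is $\ddot\chi+(\omega_j^2-1+\cos w_0)\chi=0$. Substitution shows that
$$\chi(t)=\cos(\nu t)\exp\Bigl(4\theta\nu^{-2}\int_0^t\cos^2\nu s\,ds\Bigr)$$
is a solution. Its energy grows like $e^{4\theta t/\nu^2}$, whereas~\eqref{ioss} and Gronwall's lemma bound it by a multiple of $e^{Mm_jt}$.
Hence, $Mm_j\ge4\theta\omega_j^{-2}$ for large $j$, and $\sum\omega_j^{-2}<\infty$. By Weyl's law $\omega_j\asymp j^{1/d}$, this forces $d=1$.
\end{proof}

\section{CONCLUSIONS}

We have characterized the spectra for which finitely many bounded sensors allow one to reconstruct all motions of a given level for all potentials of the class $\mathcal U_\sigma(L)$.
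If Assumptions~\ref{as1} and~\ref{as2} hold, then the explicit observer~\eqref{obs},~\eqref{CF} converges globally, tolerates square integrable noise, and has a polynomial rate for initial errors in $D(A)$.
If either assumption fails, then neither a bounded constant gain nor stable convergent estimators of any other form can serve the whole class.
For $\sigma=0$, the condition $\sum\omega_j^{-2}<\infty$, which is dispensable in the linear theory, is thus a necessary part of the nonlinear one.

The design requires an exact model and a bound for the observed motion, and we have not minimized the number of sensors.
Nonlinearities that depend on the strain, as in the extensible beam and the von K\'arm\'an plate, violate~\eqref{U1} and are not covered. Their study is left for future work.

\begin{thebibliography}{99}

\bibitem{L} D.~G. Luenberger, ``Observing the state of a linear system,'' \emph{IEEE Trans. Military Electronics}, vol.~8, pp.~74--80, 1964.

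\bibitem{ZK} A.~Zuyev and J.~Kalosha, ``A dynamic observer for a class of infinite-dimensional vibrating flexible structures,'' in \emph{Proc. European Control Conference}, 2023; arXiv:2211.01918.

\bibitem{ZK2} A.~Zuyev and J.~Kalosha, ``Polynomial convergence of an observer for an infinite-dimensional oscillating system,'' arXiv:2410.00989, 2024.

\bibitem{CPSST} R.~Chill, L.~Paunonen, D.~Seifert, R.~Stahn, and Yu.~Tomilov, ``Nonuniform stability of damped contraction semigroups,'' \emph{Analysis \& PDE}, vol.~16, 2023; arXiv:1911.04804.

\bibitem{B} C.~D. Benchimol, ``A note on weak stabilizability of contraction semigroups,'' \emph{SIAM J. Control Optim.}, vol.~16, pp.~373--379, 1978.

\bibitem{FP} C.~Foias and G.~Prodi, ``Sur le comportement global des solutions non stationnaires des \'equations de Navier--Stokes en dimension 2,'' \emph{Rend. Sem. Mat. Univ. Padova}, vol.~39, pp.~1--34, 1967.

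\bibitem{AOT} A.~Azouani, E.~Olson, and E.~S. Titi, ``Continuous data assimilation using general interpolant observables,'' \emph{J. Nonlinear Sci.}, vol.~24, pp.~277--304, 2014.

\bibitem{KT} V.~K. Kalantarov and E.~S. Titi, ``Finite-parameters feedback control for stabilizing damped nonlinear wave equations,'' arXiv:1501.00556, 2015.

\bibitem{TV} E.~S. Titi and C.~Victor, ``On the inadequacy of nudging data assimilation algorithms for non-dissipative systems,'' arXiv:2411.08273, 2024.

\bibitem{F} E.~Fridman, ``Observers and initial state recovering for a class of hyperbolic systems via Lyapunov method,'' \emph{Automatica}, vol.~49, pp.~2250--2260, 2013.

\bibitem{MPV} O.~Mula, C.~Pagliantini, and F.~Vismara, ``Symplectic filtering of Hamiltonian dynamics with moving sensors,'' arXiv:2609.35647, 2026.

\bibitem{D} C.~M. Dafermos, ``The second law of thermodynamics and stability,'' \emph{Arch. Rational Mech. Anal.}, vol.~70, pp.~167--179, 1979.

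\bibitem{GGK} J.~Giesselmann, M.~Gugat, and T.~Kunkel, ``Observer-based data assimilation for barotropic gas transport using distributed measurements,'' \emph{Commun. Math. Sci.}, vol.~22, 2024.

\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol.~8, pp.~73--82, 1974.

\bibitem{GHO} J.-P. Gauthier, H.~Hammouri, and S.~Othman, ``A simple observer for nonlinear systems: applications to bioreactors,'' \emph{IEEE Trans. Automat. Control}, vol.~37, pp.~875--880, 1992.

\bibitem{Fr} K.~O. Friedrichs, ``The identity of weak and strong extensions of differential operators,'' \emph{Trans. Amer. Math. Soc.}, vol.~55, pp.~132--151, 1944.

\bibitem{SW} E.~D. Sontag and Y.~Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Systems Control Lett.}, vol.~29, pp.~279--290, 1997.

\bibitem{Lo} L.~H. Loomis, ``A note on the Hilbert transform,'' \emph{Bull. Amer. Math. Soc.}, vol.~52, pp.~1082--1086, 1946.

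\end{thebibliography}

\end{document}
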